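\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\moscoTo}{\overset{\mathrm{M}}{\to}}
\newcommand{\weakto}{\overset{w}{\to}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Moreau Envelopes and Mosco Convergence]{A Short Proof that Convergence of Moreau Envelopes Implies Mosco Convergence on Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
M.~Ba\v{c}\'ak, M.~Montag and G.~Steidl proved that proper convex lower semicontinuous functions on a Hadamard space Mosco-converge to another such function as soon as their Moreau envelopes converge pointwise to its envelopes. We give a shorter, self-contained proof of this theorem. The liminf inequality comes from a single application of the inequality defining nonpositive curvature. Proximal mappings, the four-point inequality and the semigroup law for envelopes are not needed, and points outside the closure of the domain require no separate treatment.
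\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Moreau envelopes replace an extended-valued convex function by a family of finite ones, and they turn variational convergence into pointwise convergence. This note gives an elementary proof of the passage back, from the envelopes to the functions, in spaces of nonpositive curvature.

We begin with the classical setting of a Hilbert space $H$ with distance $d$. A function $f\colon H\to(-\infty,+\infty]$ is \emph{proper} if $\dom f:=\{x\colon f(x)<+\infty\}$ is nonempty. We write $\Gamma_0(H)$ for the set of proper convex lower semicontinuous (lsc) functions. The \emph{Moreau envelope} of $f$ with parameter $\lambda>0$ is
\begin{equation}\label{eq:moreau}
 f_\lambda(x):=\inf_{y}\Bigl\{f(y)+\tfrac1{2\lambda}d(x,y)^2\Bigr\},
\end{equation}
and the envelopes of the terms of a sequence $\{f_n\}_n$ are written $f_{n,\lambda}$. Following U.~Mosco \cite{Mosco69}, one says that $\{f_n\}_n$ \emph{Mosco-converges} to $f$, in symbols $f_n\moscoTo f$, if at every point $x$
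\begin{enumerate}
 \item[i)] each sequence $\{x_n\}_n$ with weak limit $x$ satisfies $\liminf_{n\to\infty}f_n(x_n)\ge f(x)$, and
 \item[ii)] some sequence $y_n\to x$ satisfies $f_n(y_n)\to f(x)$.
\end{enumerate}
The two notions are linked by a theorem of H.~Attouch \cite[Theorem~3.26]{Attouch84}.

\begin{theorem}\label{thm:attouch}
For $f,f_1,f_2,\ldots\in\Gamma_0(H)$, one has $f_n\moscoTo f$ if and only if $f_{n,\lambda}(x)\to f_\lambda(x)$ for all $\lambda>0$ and $x\in H$.
\end{theorem}

On Hadamard spaces, K.~Kuwae and T.~Shioya \cite[Proposition~5.12]{KS08} obtained the ``only if'' part for nonnegative functions, and M.~Ba\v{c}\'ak \cite[Theorem~4.1]{Bac15} removed the sign condition. The ``if'' part was posed as \cite[Question~5.2.5]{Bac14} and is the main theorem of Ba\v{c}\'ak, Montag and Steidl \cite[Theorem~3.2]{BMS17}. Earlier, Y.~Kimura \cite{Kim10} had characterized a Mosco-type convergence of convex sets through metric projections. Later, A.~B\"erd\"ellima \cite{Ber20} applied the theorem of \cite{BMS17} to the convergence of proximal mappings, and M.~Muratori and G.~Savar\'e \cite{MS26} related the convergence of envelopes to that of gradient flows in metric spaces with no weak topology. We know of no proof of the theorem other than the original one.

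That proof is organized around the proximal mapping, which assigns to $x$ the minimizer $J_\lambda x$ in \eqref{eq:moreau}. After constructing recovery sequences, it uses a variational inequality to show that the proximal mappings of $f_n$ converge. It then compares the proximal points of $x_n$ and $x$ by a four-point inequality, and concludes from $J_\lambda x\to x$ as $\lambda\to+0$. The last fact holds only on $\overline{\dom f}$. For the remaining points the argument is repeated with envelopes in place of the functions, which requires their convexity, continuity and semigroup law.

Of these steps we keep only the construction of recovery sequences. For the liminf inequality, we join a recovery sequence $y_n\to y$, for an arbitrary $y\in\dom f$, to the weakly convergent sequence $x_n$ by geodesics. We then test the infimum $f_{n,\lambda}(x)$ at the point with parameter $t$. Letting $n\to\infty$ and minimizing over $y$ gives
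\[
 f_\lambda(x)\le\liminf_{n\to\infty}f_n(x_n)+\tfrac{t}{2\lambda}\limsup_{n\to\infty}d(x,x_n)^2,
\]
and it remains to send first $t$ and then $\lambda$ to zero.

The individual devices are known. Lemma~\ref{lem:recovery} is the usual localization argument for envelopes; compare \cite[Theorem~2.65]{Attouch84} and Step~1 of the proof in \cite{BMS17}. Dividing a convexity inequality by $t$ and letting $t\to+0$ is the standard way to obtain the quadratic growth of a strongly convex function \cite[Proposition~2.2.17]{Bac14}. Playing the minimality of an asymptotic center against nonpositive curvature is familiar from proofs of weak lower semicontinuity, as in \cite[Proposition~7]{AB21}; compare also \cite{Kim10} for sequences of sets. Our contribution is to combine them so that no minimizer has to be found or shown to converge.

\section{Preliminaries on Hadamard spaces and Moreau envelopes}\label{sec:prelim}

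Our terminology is that of \cite{Bac14}. A \emph{geodesic} from $u$ to $v$ in a metric space is a curve $\gamma$ on $[0,1]$ with $\gamma(0)=u$, $\gamma(1)=v$ and $d(\gamma(s),\gamma(t))=|s-t|\,d(u,v)$. A \emph{Hadamard space} is a complete metric space $(\HH,d)$ in which any two points are joined by a geodesic, and in which
\begin{equation}\label{eq:cat}
 d\bigl(x,\gamma(t)\bigr)^2+t(1-t)\,d(u,v)^2\le(1-t)\,d(x,u)^2+t\,d(x,v)^2
\end{equation}
for every geodesic $\gamma$ from $u$ to $v$, every $x\in\HH$ and every $t\in[0,1]$. This is the usual definition; the four-point condition stated in \cite{BMS17} describes the same spaces \cite{BN08}. A function is \emph{convex} if it is convex along all geodesics. The set $\Gamma_0(\HH)$ and the envelopes \eqref{eq:moreau} are defined as before.

A bounded sequence $\{x_n\}_n$ has $x$ as its \emph{asymptotic center} if $x$ minimizes the function
\begin{equation}\label{eq:omega}
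 \omega(y):=\limsup_{n\to\infty}d(y,x_n)^2,\qquad y\in\HH.
\end{equation}
If all its subsequences have the asymptotic center $x$, it \emph{converges weakly} to $x$, written $x_n\weakto x$. A sequence with $x_n\to x$ converges weakly to $x$, because then $\omega=d(\cdot,x)^2$ for every subsequence. Conditions i) and ii) of Section~\ref{sec:intro} now define Mosco convergence on $\HH$.

The following two lemmas are standard. We prove them so that the main argument rests on the definitions alone.

\begin{lemma}\label{lem:recovery}
Let $g_n$ be proper functions on a metric space $(X,d)$, and let $x\in X$ and $a\in\mR$. Suppose that $\liminf_{n\to\infty}g_{n,\mu}(x)>-\infty$ for some $\mu>0$, and that $\limsup_{n\to\infty}g_{n,\lambda}(x)\le a$ for arbitrarily small $\lambda>0$. Then there is a sequence $y_n\to x$ with $\limsup_{n\to\infty}g_n(y_n)\le a$.
\end{lemma}

\begin{proof}
Choose $b\in\mR$ with $g_{n,\mu}(x)\ge b$ for large $n$, and let $\lambda<\mu$ be as in the hypothesis. For each large $n$ there is a point $y$ with
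\[
 g_n(y)+\tfrac1{2\lambda}d(x,y)^2<a+\lambda,\qquad\text{while}\qquad g_n(y)+\tfrac1{2\mu}d(x,y)^2\ge b.
\]
Hence $g_n(y)-a<\lambda$ and, by subtraction, $d(x,y)^2<\frac{2\lambda\mu}{\mu-\lambda}(a+\lambda-b)$. Both bounds are independent of $n$ and tend to zero with $\lambda$. Therefore the nonnegative numbers
\[
 \inf_{y\in X}\max\bigl\{d(x,y),\,g_n(y)-a\bigr\}
\]
tend to zero as $n\to\infty$. Take $y_n$ attaining this infimum up to $1/n$.
\end{proof}

\begin{lemma}\label{lem:envelope}
If $f\in\Gamma_0(\HH)$, then each $f_\lambda$ is real-valued and $\sup_{\lambda>0}f_\lambda=f$.
\end{lemma}

\begin{proof}
Fix $u\in\dom f$. Since $f$ is lsc, we have $f\ge f(u)-1$ on a closed ball of some radius $\delta>0$ about $u$. Convexity along geodesics issuing from $u$ then gives $f\ge f(u)-1-d(u,\cdot)/\delta$ on $\HH$, so the infimum \eqref{eq:moreau} is finite.

Taking $y=x$ in \eqref{eq:moreau} shows that $a:=\sup_{\lambda>0}f_\lambda(x)\le f(x)$. If $a<+\infty$, then Lemma~\ref{lem:recovery} with $g_n=f$ provides $y_n\to x$ with $\limsup_{n\to\infty}f(y_n)\le a$, and lower semicontinuity gives $f(x)\le a$.
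\end{proof}

\section{Derivation of Mosco Convergence from Moreau Envelopes}\label{sec:result}

For reference we record the ``only if'' part of Theorem~\ref{thm:attouch} on Hadamard spaces, which is contained in \cite[Theorem~4.1]{Bac15}. It is used only in Corollary~\ref{cor:sets}.

\begin{theorem}\label{thm:forward}
Let $\HH$ be a Hadamard space and $f,f_1,f_2,\ldots\in\Gamma_0(\HH)$. If $f_n\moscoTo f$, then $f_{n,\lambda}(x)\to f_\lambda(x)$ for all $\lambda>0$ and $x\in\HH$.
\end{theorem}

We now prove the theorem of Ba\v{c}\'ak, Montag and Steidl.

\begin{theorem}\label{thm:main}
Let $\HH$ be a Hadamard space and $f,f_1,f_2,\ldots\in\Gamma_0(\HH)$. If $f_{n,\lambda}(x)\to f_\lambda(x)$ for all $\lambda>0$ and $x\in\HH$, then $f_n\moscoTo f$.
\end{theorem}

\begin{proof}
\textit{Step 1 (Limsup Inequality).} For every $y\in\HH$ there is a sequence with
\begin{equation}\label{eq:recovery}
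 y_n\to y\qquad\text{and}\qquad\limsup_{n\to\infty}f_n(y_n)\le f(y).
\end{equation}
If $f(y)=+\infty$, take $y_n=y$. Otherwise Lemma~\ref{lem:recovery} applies with $a=f(y)$, since $f_{n,\lambda}(y)$ converges to the real number $f_\lambda(y)\le f(y)$.

\textit{Step 2 (Liminf Inequality).} Let $x_n\weakto x$, and let $\alpha$ be any real number greater than $\liminf_{n\to\infty}f_n(x_n)$. We must show that $f(x)\le\alpha$. Restrict $n$ to a subsequence along which $f_n(x_n)\le\alpha$, and let $\omega$ be the function \eqref{eq:omega} of this subsequence. By weak convergence, $\omega$ is finite and minimal at $x$.

Fix $\lambda>0$ and $t\in(0,1)$. Given $y\in\dom f$, take $y_n$ as in \eqref{eq:recovery}, and let $z_n$ be the point with parameter $t$ on the geodesic from $y_n$ to $x_n$. We have $f_{n,\lambda}(x)\le f_n(z_n)+\frac1{2\lambda}d(x,z_n)^2$, so the convexity of $f_n$ and \eqref{eq:cat} give
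\[
 f_{n,\lambda}(x)+\tfrac{t(1-t)}{2\lambda}d(y_n,x_n)^2
 \le(1-t)\Bigl(f_n(y_n)+\tfrac1{2\lambda}d(x,y_n)^2\Bigr)+t\alpha+\tfrac{t}{2\lambda}d(x,x_n)^2.
\]
Take the upper limit of both sides. On the left, $f_{n,\lambda}(x)$ converges to $f_\lambda(x)$, and $y_n\to y$ yields $\limsup_{n\to\infty}d(y_n,x_n)^2=\omega(y)\ge\omega(x)$. Since $t-t(1-t)=t^2$, we obtain
\[
 f_\lambda(x)\le(1-t)\Bigl(f(y)+\tfrac1{2\lambda}d(x,y)^2\Bigr)+t\alpha+\tfrac{t^2}{2\lambda}\,\omega(x).
\]
The infimum of the large bracket over $y\in\dom f$ is the real number $f_\lambda(x)$. Subtracting $(1-t)f_\lambda(x)$ and dividing by $t$, we find
\[
 f_\lambda(x)\le\alpha+\tfrac{t}{2\lambda}\,\omega(x).
\]
Letting $t\to+0$ gives $f_\lambda(x)\le\alpha$ for every $\lambda>0$, whence $f(x)\le\alpha$ by Lemma~\ref{lem:envelope}. This proves condition~i).

Finally, the sequence in \eqref{eq:recovery} also converges weakly to $y$. By condition~i) it satisfies $f_n(y_n)\to f(y)$, which is condition~ii).
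\end{proof}

\begin{remark}
As in \cite[Remark~3.3]{BMS17}, it is enough to assume convergence of the envelopes for a sequence of parameters $\lambda_k\to+0$. The proof is unchanged, since $f_\lambda$ is nonincreasing in $\lambda$ and so $\sup_k f_{\lambda_k}=f$. Moreover, the proof uses neither the completeness of $\HH$ nor the lower semicontinuity of the functions $f_n$. The convexity of $f$ serves only to make $f_\lambda$ finite.
\end{remark}

Specializing to indicator functions recovers \cite[Corollary~3.4]{BMS17}. Here $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

\begin{corollary}[Frol\'{\i}k--Wijsman convergence]\label{cor:sets}
Let $C,C_1,C_2,\ldots$ be nonempty closed convex subsets of a Hadamard space $\HH$. Then $\iota_{C_n}\moscoTo\iota_C$ if and only if $d(x,C_n)\to d(x,C)$ for all $x\in\HH$.
\end{corollary}

\begin{proof}
Since $(\iota_C)_\lambda=\frac1{2\lambda}d(\cdot,C)^2$, and likewise for $C_n$, the two implications are special cases of Theorems~\ref{thm:forward} and~\ref{thm:main}.
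\end{proof}

\begin{thebibliography}{99}

\bibitem{AB21}
L.~Ambrosio and C.~Brena.
Stability of a class of action functionals depending on convex functions.
arXiv:2106.10908, 2021.

\bibitem{Attouch84}
H.~Attouch.
\emph{Variational Convergence for Functions and Operators}.
Pitman, Boston, 1984.

\bibitem{Bac14}
M.~Ba\v{c}\'ak.
\emph{Convex Analysis and Optimization in Hadamard Spaces}.
De Gruyter, Berlin, 2014.

\bibitem{Bac15}
M.~Ba\v{c}\'ak.
Convergence of nonlinear semigroups under nonpositive curvature.
\emph{Trans. Amer. Math. Soc.}, 367:3929--3953, 2015.

\bibitem{BMS17}
M.~Ba\v{c}\'ak, M.~Montag, and G.~Steidl.
Convergence of functions and their Moreau envelopes on Hadamard spaces.
\emph{J. Approx. Theory}, 224:1--12, 2017. arXiv:1604.08047.

\bibitem{Ber20}
A.~B\"erd\"ellima.
On a theorem about Mosco convergence in Hadamard spaces.
arXiv:2010.05554, 2020.

\bibitem{BN08}
I.~D. Berg and I.~G. Nikolaev.
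Quasilinearization and curvature of Aleksandrov spaces.
\emph{Geom. Dedicata}, 133:195--218, 2008.

\bibitem{Kim10}
Y.~Kimura.
Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball.
\emph{Abstr. Appl. Anal.}, Article ID 582475, 2010.

\bibitem{KS08}
K.~Kuwae and T.~Shioya.
Variational convergence over metric spaces.
\emph{Trans. Amer. Math. Soc.}, 360:35--75, 2008.

\bibitem{Mosco69}
U.~Mosco.
Convergence of convex sets and of solutions of variational inequalities.
\emph{Adv. Math.}, 3:510--585, 1969.

\bibitem{MS26}
M.~Muratori and G.~Savar\'e.
Gradient flows and evolution variational inequalities in metric spaces. II: Variational convergence.
arXiv:2612.15092, 2026.

\end{thebibliography}

\end{document}
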